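# A Theory of Margin Trapping in GELU and SiLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

After a ReLU network fits its training data, gradient flow drives its direction to a KKT point of the maximum-margin problem. Networks built from smooth rectifiers such as GELU, SiLU and softplus approach ReLU networks as their weights grow, but they violate a hypothesis of the known non-homogeneous version of this theorem. We determine when the theorem holds for them. At every depth, it holds if and only if the two-argument homogeneity defect $\sigma'(u)v-\sigma(v)$ is bounded above. It is therefore true for softplus and false for GELU and SiLU. For two-layer networks on linearly separable data, the failure has a sharp critical width, equal to $9$ for GELU and $12$ for SiLU. Below this width, a positive limiting margin is at least a fixed fraction of the linear margin. At or above it, the limiting margin can be arbitrarily small, even on data for which every KKT point has constant margin. We also show that GELU and SiLU networks typically miss the KKT set from standard initialization on high-dimensional Gaussian data, and we compute the predictor they reach.

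## 1 Introduction

A classifier trained with the logistic loss keeps changing after its training error reaches zero. Its weights diverge, and their limiting direction decides what it predicts. For linear models this direction maximizes the margin (Soudry et al., 2018). For homogeneous networks, including bias-free ReLU networks, it satisfies the Karush–Kuhn–Tucker (KKT) conditions of a maximum-margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). These conditions underlie results on low-rank bias (Frei et al., 2023), adversarial examples (Vardi, Yehudai and Shamir, 2022) and the reconstruction of training data (Haim et al., 2022).

Many current networks replace ReLU by GELU (Hendrycks and Gimpel, 2016) or SiLU (Elfwing et al., 2018), and neither is homogeneous. Ji and Telgarsky (2020) posed the removal of homogeneity as an open problem. Kunin et al. (2023) treated architectures that keep an exact scaling symmetry, which smooth rectifiers lack. Chatterji et al. (2021) proved that the loss of smoothed ReLU networks tends to zero, and Cai et al. (2024) proved margin improvement for two-layer networks.

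The strongest result is due to Cai et al. (2025). For a class of nearly homogeneous networks that includes softplus, GELU and SiLU, they prove that the margin improves and the direction converges. Their KKT theorem has one more hypothesis: the rescaled gradient of the network must converge uniformly on the unit sphere as the weights grow. A uniform limit of continuous functions is continuous, whereas the gradient of a ReLU network jumps. The hypothesis thus excludes all three activations, and the following question is left open. *Does a network with a smooth rectifier satisfy the KKT conditions of the ReLU network to which it converges?*

We use a scalar identity from the study of saddle escape by Rawal and DeWeese (2026). They show that the balance law for homogeneous networks (Du et al., 2018) fails by an exact term involving the homogeneity defect $z\sigma'(z)-\sigma(z)$. The matrix version of their identity involves a two-argument defect,
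$$\Phi_\sigma(u,v)=\sigma'(u)v-\sigma(v).$$
Near the origin, where they work, both defects are negligible. At large norm the two separate. The diagonal defect stays bounded, and this keeps the margin nearly monotone. The off-diagonal defect can grow linearly in $v$, because $\sigma'(u)$ need not be a subgradient of ReLU. A pre-activation that stays near such a $u$ while the weights diverge contributes a force that no ReLU unit can exert. We call a pre-activation that stays bounded *pinned*, and we prove that pinning is stable.

This gives an exact criterion at every depth: limit directions are always KKT points if and only if $\Phi_\sigma$ is bounded above. It also determines when the loss of margin can be unbounded. Let $\eta=-\inf\sigma'$, and consider a two-layer network of width $N$ on data of linear margin $\gamma_{\rm lin}$. A positive limiting margin $\gamma_\infty$ satisfies
$$\frac{\gamma_\infty}{\gamma_{\rm lin}}\ \begin{cases}\ \ge\dfrac{1-(N-1)\eta}{2N},&(N-1)\eta<1,\\[2mm] \ \text{can be arbitrarily small},&(N-1)\eta\ge1.\end{cases}$$
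The second case occurs on an open set of datasets and initializations. Vardi, Shamir and Srebro (2022) showed that a KKT point can have a poor margin. Our examples are of a different kind, since they have no poor KKT points.

Pinning does not require a special initialization. On nearly orthogonal data, a setting studied for ReLU and leaky ReLU by Frei et al. (2023) and Kou et al. (2023), we follow GELU and SiLU networks from standard initialization to their limit. Every neuron becomes pinned on every example of the opposite class, and the limit typically violates the KKT conditions.

Section 2 fixes the model, and Section 3 studies the defect at large norm. Section 4 proves the criterion and the critical-width law. Section 5 treats standard initialization, and Section 6 discusses the scope of the results.

## 2 Setup

Consider a bias-free fully connected network of depth $L\ge2$ with scalar output,
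$$f(x;W)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1x)\big).$$
Write $h_0=x$, $z_\ell=W_\ell h_{\ell-1}$, $h_\ell=\sigma(z_\ell)$ and $\xi_\ell=\nabla_{h_\ell}f$. Let $\rho=\|W\|$ be the Euclidean norm of all the weights, and let $\widehat W=W/\rho$. A bar, as in $\bar f$ or $\bar z_\ell$, denotes the same quantity with $\sigma(z)$ replaced by $z_+=\max(z,0)$.

The data are inputs $X=(x_1,\dots,x_n)$ in $\mathbb R^d$ with labels $y_i\in\{\pm1\}$. The rows of $W_1$ are $w_j$, and $z_{ij}=\langle w_j,x_i\rangle$. When $L=2$ we write $f=\sum_{j=1}^Na_j\sigma(\langle w_j,x\rangle)$. Unless stated otherwise, constants $c,C>0$ depend only on $\sigma$, the architecture, $n$ and a bound on the input norms.

**Assumption 2.1.** The activation is $C^2$. The ratio $\sigma(z)/z$ tends to $1$ as $z\to+\infty$ and to $0$ as $z\to-\infty$. The defect $\varphi_\sigma(z)=z\sigma'(z)-\sigma(z)$ and its derivative $z\sigma''(z)$ are bounded.

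This assumption is in force throughout. We write $I_\sigma$ for the closure of $\sigma'(\mathbb R)$ and set $\eta=-\inf\sigma'$.

Softplus satisfies the assumption and has $I_\sigma=[0,1]$. GELU and SiLU have the form $zF(z)$, with $F$ the normal or the logistic distribution function. They satisfy the assumption because $\varphi_\sigma=z^2F'(z)$. Their second derivatives are $(2-z^2)F'(z)$ and $(2-z\tanh(z/2))F'(z)$. Each is positive on an interval $(-\zeta,\zeta)$ and negative outside its closure, with $\zeta=\sqrt2$ and $\zeta\approx2.3994$ respectively. Hence $I_\sigma=[-\eta,1+\eta]$, where $\eta=-\sigma'(-\zeta)$ and
$$\eta_{\rm GELU}=0.1289\ldots,\qquad\eta_{\rm SiLU}=0.0998\ldots$$

Training is the gradient flow $\dot W=-\nabla\mathcal L$, where
$$\mathcal L=\sum_i\mathcal C(m_i),\qquad m_i=y_if(x_i;W),$$
and $\mathcal C(m)$ is either $e^{-m}$ or $\log(1+e^{-m})$. The flow exists for all time because $\|W(t)-W(0)\|^2\le t\,\mathcal L(W(0))$. The normalized margin is
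$$\gamma(W)=\rho^{-L}\min_iy_i\bar f(x_i;W).$$
By Lemma 3.2 below, using $f$ in place of $\bar f$ changes it by $O(1/\rho)$.

A *limit direction* is an accumulation point of $\widehat W(t)$ as $t\to\infty$. A trajectory is *separating* if, along some sequence of times, $\rho\to\infty$ and $\gamma$ stays above a positive constant. A divergent trajectory must have this property if any of its limit directions has positive margin.

A unit vector $W$ with $\gamma(W)>0$ is a *KKT direction* if a positive multiple of it is a KKT point of
$$\min\ \tfrac12\|W\|^2\quad\text{subject to}\quad y_i\bar f(x_i;W)\ge1\ \text{ for all }i.$$
Call $\lambda\in\mathbb R^n$ a *support weight* at $W$ if it is a probability vector supported on the examples of smallest margin. By homogeneity of $\bar f$, the KKT condition says that
$$L\gamma(W)\,W\in\sum_i\lambda_iy_i\,\partial\bar f(x_i;W)$$
for some support weight, where $\partial$ is the Clarke subdifferential.

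## 3 Homogeneity Defect at Large Norm

We first record what each defect says about the activation.

**Lemma 3.1.** Let $\kappa=\sup|\varphi_\sigma|$. Then $|\sigma(z)-z_+|\le\kappa$ and $|\sigma'(z)-\mathbf 1_{z>0}|\le2\kappa/|z|$, so $I_\sigma$ is a compact interval containing $[0,1]$. Moreover, $\Phi_\sigma$ is bounded above if and only if $I_\sigma=[0,1]$.

*Proof.* Integrate $(\sigma(z)/z)'=\varphi_\sigma(z)/z^2$ from $z$ to the infinity of the same sign. This gives the first bound, and $z\sigma'=\sigma+\varphi_\sigma$ gives the second. Finally, $\Phi_\sigma(u,v)$ is within $\kappa$ of $\sigma'(u)v-v_+$. The supremum of the latter over $v$ is $0$ if $\sigma'(u)\in[0,1]$, and is infinite otherwise. ∎

Summing the identity of Rawal and DeWeese (2026) over the layers gives an approximate Euler relation.

**Lemma 3.2.** For $\rho\ge1$ and every training input, $\|z_\ell-\bar z_\ell\|\le C\rho^{\ell-1}$, $\|\xi_\ell\|\le C\rho^{L-\ell}$ and $\|\nabla f\|\le C\rho^{L-1}$. Furthermore,
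$$\langle W,\nabla f\rangle=Lf+\sum_{\ell<L}\ell\,\langle\xi_\ell,\varphi_\sigma(z_\ell)\rangle=Lf+O(\rho^{L-1}).\tag{1}$$

*Proof.* The bounds follow from Lemma 3.1 by induction over the layers. Put $R_\ell=\langle W_\ell,\nabla_{W_\ell}f\rangle$. For $\ell<L$, the chain rule gives $R_\ell=\langle\xi_\ell,z_\ell\odot\sigma'(z_\ell)\rangle$ and $R_{\ell+1}=\langle\xi_\ell,\sigma(z_\ell)\rangle$. Thus $R_\ell-R_{\ell+1}=\langle\xi_\ell,\varphi_\sigma(z_\ell)\rangle$. Since $R_L=f$, summation gives (1). ∎

Following Lyu and Li (2020), define the smoothed margin $\alpha$ by $\mathcal C(\alpha)=\mathcal L$. For both losses,
$$e^{-\alpha}=\sum_Se^{-m_S},\qquad m_S=\sum_{i\in S}m_i.$$
Here $S$ ranges over the singletons of $\{1,\dots,n\}$ for the exponential loss, and over all nonempty subsets for the logistic loss. In particular, $\alpha$ is concave in $(m_i)$ and $\alpha\le m_{\min}=\min_im_i$.

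The weight $\lambda_i(W)=\partial\alpha/\partial m_i$ is the probability that $i\in S$ under the law $\pi_S=e^{\alpha-m_S}$. The entropy of $\pi$ is $\sum_i\lambda_im_i-\alpha$, so
$$1\le\sum_i\lambda_i\le n,\qquad0\le\sum_i\lambda_im_i-\alpha\le n.\tag{2}$$
If $m_{\min}\ge0$, the same formula gives
$$\alpha\ge m_{\min}-n,\qquad\lambda_i\le2^ne^{m_{\min}-m_i},\qquad\sum_i\lambda_i\le1+n2^ne^{-m_{\min}}.\tag{3}$$

Define the rescaled gradient, its radial part and its squared tangential part by
$$g=\rho^{1-L}\nabla\alpha,\qquad r=\langle g,\widehat W\rangle,\qquad T=\|g\|^2-r^2.$$
We change time by $d\tau=|\mathcal C'(\alpha)|\rho^{L-2}dt$. A prime on a quantity evaluated along the flow denotes $d/d\tau$. Then $W'=\rho g$, $\rho'=r\rho$ and $\|\widehat W'\|^2=T$.

For $\rho\ge1$, Lemma 3.2 and (2) give $\|g\|\le C$ and $|r-L\alpha/\rho^L|\le C_0/\rho$ for a constant $C_0$. Set
$$G=\frac{\alpha}{\rho^L}-\frac{C_0}{\rho}.$$
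If $\rho\ge1$ and $m_{\min}\ge0$, then
$$|G-\gamma|+|r-LG|\le C/\rho.\tag{4}$$
The next statement is a form of the margin monotonicity of Cai et al. (2025).

**Proposition 3.3.** A trajectory is separating if and only if $\rho\ge1$ and $G>0$ at some time. From any such time on, $G'\ge T$ and $\rho$ increases. On a separating trajectory, $\tau\to\infty$, $\rho\to\infty$, $\mathcal L\to0$ and $\int^\infty T\,d\tau<\infty$, and $\gamma$ tends to a limit $\gamma_\infty>0$.

*Proof.* A separating trajectory reaches $\rho\ge1$ and $G>0$ by Lemma 3.2 and (4). While these two inequalities hold, we have $m_{\min}>0$, $r\ge LG>0$ and
$$G'=T+r\Big(r-\frac{L\alpha}{\rho^L}+\frac{C_0}{\rho}\Big)\ge T.$$
They therefore persist. If $\tau$ were bounded, then $\rho$ would be bounded and $d\tau/dt$ would be bounded below, which is impossible. The remaining claims follow from (4), because $G$ is nondecreasing and bounded and $\rho'\ge LG\rho$. ∎

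## 4 Critical Width

### 4.1 Pinned Directions

A *kink* of $W$ is a pair consisting of a training input and a hidden unit whose ReLU pre-activation is zero. A *slope assignment* $s$ attaches a real number to every pair of an input and a hidden unit. This number is $1$ if the ReLU pre-activation is positive, $0$ if it is negative, and arbitrary at a kink.

Let $\nabla^s\bar f(x_i;W)$ be the output of backpropagation through the ReLU network with these slopes. Such objects are studied by Bolte and Pauwels (2021), and in the setting of margins by Schechtman and Schreuder (2025). The computation in Lemma 3.2 gives $\langle W,\nabla^s\bar f\rangle=L\bar f$ for every $s$.

Let $J\supseteq[0,1]$ be an interval. We call a unit vector $W$ with $\gamma(W)>0$ *$J$-stationary* if
$$L\gamma(W)\,W=\sum_i\lambda_iy_i\nabla^s\bar f(x_i;W)\tag{5}$$
for some support weight $\lambda$ and some slope assignment with values in $J$. For $L=2$, this reads
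$$2\gamma w_j=a_j\sum_i\lambda_iy_is_{ij}x_i,\qquad2\gamma a_j=\sum_i\lambda_iy_i(z_{ij})_+.\tag{6}$$
Pairing the first equation with $w_j$ shows that $\|w_j\|=|a_j|$.

**Lemma 4.1.** Every $[0,1]$-stationary direction is a KKT direction. The converse holds when all kinks lie in the first layer.

*Proof.* Fix $i$. Near $W$, the function $\bar f(x_i;\cdot)$ is a continuous selection of polynomials, one for each $\{0,1\}$-valued assignment $s$. Their gradients at $W$ are the vectors $\nabla^s\bar f(x_i;W)$.

Since $\bar f(x_i;W)\ne0$, every layer receives a nonzero input. Perturbing $W_1,W_2,\dots$ in turn therefore realizes each pattern with strict signs, arbitrarily close to $W$. So $\partial\bar f(x_i;W)$ is the convex hull of these gradients.

The map $s\mapsto\nabla^s\bar f$ is affine in each slope separately, which proves the first claim. It is jointly affine in the slopes of one layer, which proves the second. ∎

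**Lemma 4.2.** Suppose that $X^k\to X$, $\|W^k\|\to\infty$ and $\widehat W^k\to W$, where $\gamma(W)>0$ for the data $X$. Along a subsequence, $\lambda(W^k)$ tends to a support weight $\lambda$ at $W$, and the values of $\sigma'$ at the pre-activations tend to a slope assignment $s$ with values in $I_\sigma$. Moreover,
$$g(W^k)\to\sum_i\lambda_iy_i\nabla^s\bar f(x_i;W).$$
If also $T(W^k)\to0$, then (5) holds with these $\lambda$ and $s$.

*Proof.* The weights $\lambda(W^k)$ and the slopes are bounded, so they converge along a subsequence. By Lemma 3.2, $z_\ell/\rho^\ell$ and $h_\ell/\rho^\ell$ tend to their ReLU values at $W$. Thus $\lambda$ is a support weight by (3), and Lemma 3.1 gives the required slopes away from kinks. Now pass to the limit in backpropagation. If $T\to0$, the limit is parallel to $W$, and its inner product with $W$ is $L\gamma(W)$. ∎

A pinned pre-activation produces a kink in the limit direction, and its slope need not lie in $[0,1]$. We next state what this does to the limit of training.

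### 4.2 Margin Law

**Theorem 4.3 (Defect criterion).** Every limit direction of a separating trajectory is $I_\sigma$-stationary. For each fixed $L\ge2$, the following are equivalent:

1. For all widths and datasets, every limit direction of every separating trajectory is a KKT direction.
2. The defect $\Phi_\sigma$ is bounded above.
3. $0\le\sigma'\le1$.

If these fail, then for suitable widths and labels there is a nonempty open set of pairs $(X,W(0))$ whose trajectories are separating and have no KKT limit direction.

An informal count suggests how much margin can be lost. Take $N$ nearly identical inputs with the same label. Let each of $N$ neurons be active on one input and pinned with slope $s$ on the others. The force that moves a neuron along the common direction of the inputs is then proportional to $1+(N-1)s$. For ReLU this is at least $1$, so the neuron learns the common direction. A negative slope can cancel the force once $(N-1)\eta\ge1$. The next theorem shows that this threshold is exact. Write
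$$\gamma_{\rm lin}=\max_{\|\beta\|=1}\min_iy_i\langle\beta,x_i\rangle.$$

**Theorem 4.4 (Critical-width law).** Consider a two-layer network of width $N$.

**(a)** If $(N-1)\eta<1$ and $\gamma_{\rm lin}>0$, then every separating trajectory satisfies
$$\gamma_\infty\ge\frac{1-(N-1)\eta}{2N}\,\gamma_{\rm lin}.$$

**(b)** Suppose that $(N-1)\eta\ge1$. Fix $0<\varepsilon<1/10$, a unit vector $e_0\in\mathbb R^{N+1}$, and $n=N$ labels that include both classes. There is a nonempty open set of pairs $(X,W(0))$, with $\|y_ix_i-e_0\|<2\varepsilon$ for all $i$, whose trajectories are separating and satisfy
$$\gamma_\infty<\varepsilon/N.$$
For these data $\gamma_{\rm lin}\ge4/5$, and every KKT direction of every width has $\gamma\ge1/5$.

The critical width $\lceil1+1/\eta\rceil$ is $9$ for GELU and $12$ for SiLU. For softplus, part (a) applies at every width. The data in part (b) form two tight clusters at $\pm e_0$, and the trapped network assigns one neuron to each example. This also affects its predictions.

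**Corollary 4.5.** In Theorem 4.4(b), suppose that each class has at least two examples. The open set can be chosen so that every limit direction predicts $-y_i$ at a point within $3\varepsilon$ of $x_i$, for every $i$. Every KKT direction predicts $y$ on the entire ball of radius $1/2$ about $ye_0$, for $y=\pm1$.

### 4.3 Attracting Directions

The negative statements rest on a partial converse to the first claim of Theorem 4.3.

Fix data $X^*$ and an $\mathbb R$-stationary direction $W^*$, with margin $\gamma^*$ and multipliers $(\lambda^*,s^*)$. Suppose that all its kinks lie in the first layer, and let $Z$ be the set of these pairs $(i,j)$. Put
$$V=\{W:\langle w_j,x_i^*\rangle=0\text{ for }(i,j)\in Z\},\qquad\xi^*_{ij}=\frac{\partial\bar f(x_i^*;W^*)}{\partial\bar h_{1,j}}.$$
For $L=2$ we have $\xi^*_{ij}=a_j^*$. Let $\nabla^0$ denote backpropagation with slope zero at all kinks.

**Proposition 4.6.** Assume the following.

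1. The vectors $\nabla z_{ij}$ for $(i,j)\in Z$, together with the vectors $\nabla^0\bar f(x_i^*;W^*)$ for the examples of smallest margin, are linearly independent.
2. $W^*$ is a strict local maximizer of $\gamma$ on the unit sphere of $V$.
3. For each $(i,j)\in Z$ there is $z^*_{ij}$ with $\sigma'(z^*_{ij})=s^*_{ij}$ and $\lambda_i^*y_i\xi^*_{ij}\,\sigma''(z^*_{ij})<0$.

Then the multipliers of $W^*$ are unique. For every $\omega>0$ there is a nonempty open set of pairs $(X,W(0))$, with $\|X-X^*\|<\omega$, whose trajectories are separating and satisfy
$$\|\widehat W(t)-W^*\|<\omega,\qquad|z_{ij}(t)-z^*_{ij}|<\omega\quad\text{for }(i,j)\in Z\tag{7}$$
for all $t\ge0$.

Condition 2 compares $W^*$ only with directions that keep its kinks. The margin may increase at first order as soon as one kink is released.

Condition 1 is automatic for linearly independent inputs. To see this, look at the $w_j$ block of a linear relation. The coefficient of each $\nabla z_{ij}$ must vanish. The coefficient of $\nabla^0\bar f(x_i^*;W^*)$ must also vanish if some active unit $j$ has $\xi^*_{ij}\ne0$. Such a unit exists because $\bar f(x_i^*;W^*)=\sum_j\xi^*_{ij}\langle w_j^*,x_i^*\rangle_+\ne0$.

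### 4.4 Proof of Theorems 4.3 and 4.4

Monotonicity of the margin cannot by itself keep a pre-activation pinned, since releasing it may raise the margin. We show instead that the tangential gradient stays small, and that this determines the slopes.

We use the potential $\|g\|^2$, which Ji and Telgarsky (2020) introduced for homogeneous networks with locally Lipschitz gradients. In our setting the rescaled Hessian is unbounded near a kink. The proof works because it needs only an upper bound on the Hessian.

**Lemma 4.7.** Let $0<\delta\le1$ and $B\ge0$. Suppose that $G>0$, $\rho\ge1/\delta$ and $T\le\delta$ at $\tau=0$. Suppose also that on $[0,\tau_1]$ we have $\gamma(W(\tau))\le\gamma(W(0))+\delta$ and
$$y_i\,\xi_{\ell,j}(x_i)\,\sigma''\big(z_{\ell,j}(x_i)\big)\le B\rho^{L-2\ell}\quad\text{for all }i,\ell,j.\tag{8}$$
Then $T\le C_B\sqrt\delta$ on $[0,\tau_1]$, where $C_B$ does not depend on $\delta$ or $\tau_1$.

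*Proof.* Let $U$ be a unit direction in weight space. Write $Dz_\ell$ and $Dh_\ell$ for derivatives along $U$, both of which have norm $O(\rho^{\ell-1})$. The chain rule gives
$$\nabla^2f[U,U]=\sum_{\ell<L}\big\langle\xi_\ell,\ \sigma''(z_\ell)\odot Dz_\ell\odot Dz_\ell\big\rangle+2\sum_{\ell=2}^L\big\langle\nabla_{z_\ell}f,\ U_\ell Dh_{\ell-1}\big\rangle.$$
The second sum is $O(\rho^{L-2})$. By (8), therefore, $\nabla^2m_i\preceq C_B\rho^{L-2}I$. Since $\alpha$ is concave in $(m_i)$,
$$\nabla^2\alpha\preceq\sum_i\lambda_i\nabla^2m_i\preceq C_B\rho^{L-2}I.$$
Now $g'=\rho^{2-L}(\nabla^2\alpha)g-(L-1)rg$ and $r>0$. Hence $(\|g\|^2)'\le C_B$.

By Proposition 3.3 and (4), $G(0)\le G(\tau)\le G(0)+C\delta$ on $[0,\tau_1]$. Thus $\int_0^{\tau_1}T\,d\tau\le C\delta$, and $r$ varies by at most $C\delta$.

For each $\tau\le\tau_1$ there is a nonnegative $\tau_0\in[\tau-\sqrt\delta,\tau]$ with $T(\tau_0)\le C\sqrt\delta$. This follows from the integral bound if $\tau\ge\sqrt\delta$, and otherwise we take $\tau_0=0$. As $T=\|g\|^2-r^2$, we conclude that $T(\tau)\le T(\tau_0)+C_B\sqrt\delta+C\delta$. ∎

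*Proof of Proposition 4.6.* We prove uniqueness of the multipliers, construct aligned initial points, and show that they are trapped.

*Uniqueness.* Suppose that a support weight $\lambda$ and a slope assignment $s$ at $W^*$ satisfy
$$\sum_i\lambda_iy_i\nabla^s\bar f(x_i^*;W^*)=bW^*+\sum_{(i,j)\in Z}b_{ij}\nabla z_{ij}.\tag{9}$$
Pairing with $W^*$ gives $b=L\gamma^*$. Subtract (5) for $(\lambda^*,s^*)$, and use
$$\nabla^s\bar f(x_i^*;W^*)=\nabla^0\bar f(x_i^*;W^*)+\sum_{j:(i,j)\in Z}s_{ij}\xi^*_{ij}\nabla z_{ij}.$$
Condition 1 gives $\lambda=\lambda^*$. If all $b_{ij}$ vanish, it also gives $s=s^*$, because $\lambda_i^*\xi^*_{ij}\ne0$ on $Z$.

*Choice of neighborhood.* We may decrease $\omega$. Choose it so that $\gamma$ is positive on
$$\mathcal N=\{v\in V:\|v\|=1,\ \|v-W^*\|\le\omega\}$$
and has $W^*$ as its only maximizer there. Require also that $\sigma''$ not vanish on the windows $|z-z^*_{ij}|\le\omega$, so that $\sigma'$ is injective on each of them.

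For small $\omega$ and large $\rho$, condition (8) holds with a fixed $B$ on the closure of the region (7), uniformly over $\|X-X^*\|\le\omega$. Indeed, away from the kinks of $W^*$ we have $|z_{\ell,j}|\ge c'\rho^\ell$ for some $c'>0$ depending on $W^*$. Assumption 2.1 then gives $\sigma''(z_{\ell,j})=O(\rho^{-\ell})$. At a kink, $\rho^{1-L}\xi_{1,j}(x_i)$ is close to $\xi^*_{ij}$, so the left side of (8) is negative by condition 3.

*Initial points.* Work with the data $X^*$. By condition 1, there is $W^\sharp$ with $z_{ij}(W^\sharp)=z^*_{ij}$ on $Z$. Let $v_R$ maximize $\alpha(W^\sharp+Rv)$ over $v\in\mathcal N$.

As $R\to\infty$, the function $R^{-L}\alpha(W^\sharp+Rv)$ tends to $\gamma(v)$ uniformly on $\mathcal N$. Hence $v_R\to W^*$. For large $R$ the maximizer is interior, so the projection of $g(W^\sharp+Rv_R)$ onto $V$ is parallel to $v_R$.

By Lemma 4.2, a subsequential limit of these gradients satisfies (9) with $s=s^*$. Then $\lambda=\lambda^*$, the limit equals $L\gamma^*W^*$, and $T\to0$ along the subsequence. Consequently, for every $\delta>0$, the open set
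$$\mathcal O_\delta=\Big\{(X,W):\ \|X-X^*\|,\ \|\widehat W-W^*\|,\ \max_Z|z_{ij}-z^*_{ij}|,\ 1/\rho,\ T\ \text{ are all }<\delta\Big\}$$
is nonempty. For small $\delta$, trajectories starting in it are separating, by (4) and Proposition 3.3.

*Trapping.* Suppose that no $\mathcal O_\delta$ has the required property. Then there are $\delta_k\to0$ and trajectories starting in $\mathcal O_{\delta_k}$ that first violate (7) at times $\tau_k$. By Proposition 3.3 and (4), $\rho\to\infty$ and $\gamma\ge\gamma^*-o(1)$ uniformly on $[0,\tau_k]$.

Choose any time in $[0,\tau_k]$ for each $k$. Every accumulation point of the corresponding directions lies in $\mathcal N$, because the $z_{ij}$ are bounded on $Z$. Its margin is at least $\gamma^*$, so it equals $W^*$. Thus $\widehat W\to W^*$ and $\gamma\to\gamma^*$ uniformly on $[0,\tau_k]$.

Lemma 4.7 now gives $T(\tau_k)\to0$. Lemma 4.2 and uniqueness then give $\sigma'(z_{ij}(\tau_k))\to s^*_{ij}$ on $Z$. By injectivity, $z_{ij}(\tau_k)\to z^*_{ij}$. So (7) holds at $\tau_k$ for large $k$, a contradiction. ∎

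We need two families of examples. Recall that $s$ is a regular value of $\sigma'$ if $\sigma''\ne0$ wherever $\sigma'=s$. By Sard's theorem, almost every $s$ is regular. Below, $e_0,e_1,\dots$ are orthonormal.

**Lemma 4.8.** The following two-layer configurations satisfy the hypotheses of Proposition 4.6, with slope $s$ at every kink.

**(a)** Let $n=N\ge2$, take any labels, and put $x_i=y_ie_0+\varepsilon e_i$ with $\varepsilon>0$. Suppose that $s=-1/(n-1+\varepsilon^2)$ is a regular value in $(-\eta,0)$. Let $u_1,\dots,u_n$ be the basis of the span of the inputs with $\langle u_j,x_i\rangle=\mathbf 1_{i=j}$. Take
$$a_j^*=\frac{y_j}{\sqrt{2n}},\qquad w_j^*=\frac{u_j}{\sqrt{2n}\,\|u_j\|}.$$
Then $\bar f(x;W^*)=\gamma^*\sum_jy_j\langle u_j,x\rangle_+$, and $\gamma^*<\varepsilon/n$.

**(b)** Let $s\in(1,\sup\sigma')$ be a regular value. Take $n=N=2$, $x_1=e_1$, $x_2=e_2-se_1$, $y_1=y_2=1$, $a_j^*=1/2$ and $w_j^*=e_j/2$.

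*Proof.* The inputs are linearly independent in both cases, so condition 1 holds.

(a) The Gram matrix is $\varepsilon^2I+yy^\top$, with inverse $\varepsilon^{-2}\big(I-yy^\top/(n+\varepsilon^2)\big)$. Therefore all $u_j$ have the same norm $\mu$, and
$$\mu^2=\frac{n-1+\varepsilon^2}{\varepsilon^2(n+\varepsilon^2)}\ge\frac1{2\varepsilon^2},\qquad u_j=\mu^2\Big(x_j+s\sum_{i\ne j}y_iy_jx_i\Big).$$
Every example has margin $\gamma^*=1/(2n\mu)<\varepsilon/n$, and the kinks are the pairs with $i\ne j$. The formula for $u_j$ gives (6) with $\lambda_i^*=1/n$ and slope $s$.

For a unit vector in $V$, the projection of $w_j$ onto the span of the inputs is $z_{jj}u_j$. Hence
$$n\gamma\le\sum_jy_ja_j(z_{jj})_+\le\frac1\mu\sum_j|a_j|\,\|w_j\|\le\frac1{2\mu}.$$
Equality forces all margins to be equal, each $w_j$ to be a positive multiple of $u_j$, and $y_ja_j=\|w_j\|$. It thus holds only at $W^*$, which proves condition 2.

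The function $\sigma'$ has limits $0$ and $1$ at $-\infty$ and $+\infty$, and it takes values below $s$. So $\sigma''<0$ at the smallest solution of $\sigma'=s$, and $\sigma''>0$ at the largest. Use the smallest when $y_iy_j=1$ and the largest when $y_iy_j=-1$. This gives condition 3.

(b) Both margins equal $1/4$, and the only kink is $(i,j)=(1,2)$. Equation (6) holds with $\lambda^*=(1/2,1/2)$ and slope $s$.

On $V$ near $W^*$, the margins are $a_1\langle w_1,e_1\rangle$ and $a_2\langle w_2,e_2\rangle$. On the unit sphere their sum is at most $1/2$, and both equal $1/4$ only at $W^*$. This proves condition 2. At the largest solution of $\sigma'=s$ we have $\sigma''<0$, which proves condition 3. ∎

*Proof of Theorem 4.3.* Let $\widehat W(\tau_k)$ converge, with $\tau_k\to\infty$. Proposition 3.3 gives $\int_{\tau_k}^{\tau_k+1}T\,d\tau\to0$. On these intervals $\widehat W$ moves by $o(1)$, and each contains a time at which $T=o(1)$. Applying Lemma 4.2 at those times shows that the limit is $I_\sigma$-stationary.

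Statements 2 and 3 are equivalent by Lemma 3.1, and they imply statement 1 by Lemma 4.1. Suppose now that they fail. If $\sigma'$ takes a negative value, use Lemma 4.8(a) with $n=2$, both labels equal to $1$, and a suitable $\varepsilon$. Otherwise use Lemma 4.8(b). In either case $s\notin[0,1]$.

For $L>2$, append scalar weights $W_3,\dots,W_L$ equal to $L^{-1/2}$, and multiply the first two layers by $\sqrt{2/L}$. All labels are positive, so no new kinks appear. Nearby, $\bar f$ is the two-layer output multiplied by $W_3\cdots W_L$.

Direct substitution shows that (5) holds with the same multipliers, and $\xi^*_{ij}$ is a positive multiple of $a_j^*$. Condition 2 also persists. Indeed, if $b$ is the norm of the first two layers, the factor $b^2W_3\cdots W_L$ has a unique positive maximizer on $b^2+\sum_{\ell\ge3}W_\ell^2=1$, namely the chosen point. So Proposition 4.6 applies at every depth.

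It remains to show that, for small $\omega$, no dataset within $\omega$ of $X^*$ has a KKT direction within $\omega$ of $W^*$. Such a direction would have kinks only in the first layer, so it would be $[0,1]$-stationary by Lemma 4.1. Letting $\omega\to0$ in (5) would make $W^*$ itself $[0,1]$-stationary. This contradicts the uniqueness of its multipliers. ∎

For GELU and SiLU, these examples realize a dense set of slopes in $I_\sigma\setminus[0,1]$. The last argument then shows that $I_\sigma$ cannot be replaced by any smaller closed interval in Theorem 4.3.

*Proof of Theorem 4.4 and Corollary 4.5.* For part (a), take a limit direction and a unit vector $\beta$ attaining $\gamma_{\rm lin}$. For each $j$ with $a_j\ne0$, equation (6) gives
$$\sum_i\lambda_is_{ij}\,y_i\langle\beta,x_i\rangle=\frac{2\gamma_\infty\langle\beta,w_j\rangle}{a_j}\le2\gamma_\infty.$$
Every example activates at least one of these neurons, and all slopes are at least $-\eta$. Thus $\sum_{j:a_j\ne0}s_{ij}\ge1-(N-1)\eta>0$ for each $i$. Summing the display over $j$ proves (a).

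For part (b), the hypothesis gives $-1/(N-1+\varepsilon^2)>-\eta$. Decrease $\varepsilon$ slightly if necessary to make this value regular. Lemma 4.8(a) and Proposition 4.6, with $\omega$ small, give the open set and the bound on $\gamma_\infty$. The vector $e_0$ shows that $\gamma_{\rm lin}\ge4/5$.

Now take any KKT direction for these data. We use the cone argument of Phuong and Lampert (2021). If $a_j\ne0$, then Lemma 4.1 and (6) show that $w_j/a_j$ is a nonzero nonnegative combination of the vectors $y_ix_i$. If $\|yx-e_0\|\le1/2$, then $\langle yx,y_ix_i\rangle>0$ for all $i$. Hence $ya_j\langle w_j,x\rangle>0$.

So neuron $j$ is strictly active on the ball about $ye_0$ if $ya_j>0$, and strictly inactive otherwise. Both signs of $a_j$ occur, so both balls are classified correctly. Pairing (6) with $e_0$ gives
$$2\gamma\ge\tfrac45\sum_{i:\,y_ia_j>0}\lambda_i.$$
Adding this inequality for one neuron of each sign yields $\gamma\ge1/5$.

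Finally, given $i$, choose $k\ne l$ in the opposite class of the unperturbed data. The point $x=x_i+2(x_k-x_l)$ is at distance $2\sqrt2\,\varepsilon<3\varepsilon$ from $x_i$, and $\bar f(x;W^*)=-y_i\gamma^*$. The distance bound and the sign persist for small $\omega$, which proves the corollary. ∎

## 5 Pinning from Standard Initialization

The trajectories of Section 4 start at large norm. We now show that ordinary training also enters a pinned state. Throughout this section, $L=2$, the activation is GELU or SiLU, and the classes have sizes $n_+,n_-\ge1$.

Let $K$ be the Gram matrix of the inputs, and let $\mathbf 1_\pm\in\mathbb R^n$ be the class indicators. When $K$ is invertible, their minimum-norm linear interpolators are
$$u_\pm=\sum_i(K^{-1}\mathbf 1_\pm)_i\,x_i.$$

**Theorem 5.1.** Fix the labels and a vector $a^0\in\mathbb R^N$ whose entries are nonzero and include both signs. There is $\delta>0$, independent of $d$, with the following property. If $\|K-I\|$, $\|a(0)-a^0\|$ and $\max_{i,j}|z_{ij}(0)|$ are less than $\delta$, then the trajectory is separating, and for every $x$,
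$$\frac{f(x;W(t))}{\|W(t)\|^2}\longrightarrow\frac{\langle u_+,x\rangle_+-\langle u_-,x\rangle_+}{2(\|u_+\|+\|u_-\|)}.\tag{10}$$
A limit direction can be a KKT direction only if
$$(K^{-1}\mathbf 1_{-y_i})_i\le0\quad\text{for every }i.\tag{11}$$

Condition (11) fails, for example, when $K=I+b\,yy^\top$ with $b>0$. It also fails for most random data.

**Corollary 5.2.** Fix $N\ge2$, the $n$ labels and $v>0$. Draw independently $x_i\sim\mathcal N(0,I/d)$, $w_j(0)\sim\mathcal N(0,vI/d)$ and $a_j(0)\sim\mathcal N(0,v/N)$. As $d\to\infty$, with probability at least
$$1-2^{1-N}-2^{-n/2}-o(1),$$
the trajectory is separating, (10) holds, and no limit direction is a KKT direction.

*Proof.* The vector $a(0)$ includes both signs with probability $1-2^{1-N}$. Conditional on such an $a(0)$, the other hypotheses of Theorem 5.1 hold with probability tending to one.

By the central limit theorem, the entries $\sqrt d\,K_{ik}$ with $i<k$ converge jointly to independent standard Gaussians. Also $K^{-1}=2I-K+O_P(1/d)$. For $i$ in the larger class, the quantities in (11), multiplied by $\sqrt d$, therefore converge to independent centered nondegenerate Gaussians. So (11) has probability at most $2^{-n/2}+o(1)$. ∎

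### 5.1 Orthonormal Inputs

The component of $w_j$ orthogonal to the inputs is constant and does not affect limit directions. We discard it, and identify the span of the inputs with $\mathbb R^n$ so that $x_i=K^{1/2}e_i$.

Put $\chi_j=\operatorname{sign}a_j^0$. Call $(i,j)$ *matched* if $y_i=\chi_j$, and *unmatched* otherwise. Define
$$\gamma^\circ=\frac1{2(\sqrt{n_+}+\sqrt{n_-})},\qquad\lambda_i^\circ=\frac{2\gamma^\circ}{\sqrt{n_{y_i}}}.$$
We use three properties of GELU and SiLU. First, $\sigma(z)$ has the sign of $z$. Second, $\sigma'\ge1/2$ on $[0,\infty)$. Third, $\sigma'$ has a single zero $z^\circ\in(-\zeta,0)$, and is positive to the right of it. Constants in this section may depend on $a^0$.

**Lemma 5.3.** Consider a sequence of data and weights with $K\to I$, $\rho\to\infty$ and $\chi_ja_j>0$. Suppose that the matched pre-activations are nonnegative and the unmatched ones are bounded. Then $\limsup\gamma\le\gamma^\circ$. If also $T\to0$ and $\liminf\gamma>0$, then $\gamma\to\gamma^\circ$ and $\lambda\to\lambda^\circ$.

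*Proof.* Pass to a convergent subsequence of directions. In the limit, the inputs are orthonormal and the unmatched pre-activations vanish. Summing the margins over one class gives
$$n_\pm\gamma\le\sqrt{n_\pm}\sum_{j:\chi_j=\pm1}|a_j|\,\|w_j\|.$$
Since $\sum_j|a_j|\|w_j\|\le1/2$, this proves $\gamma\le\gamma^\circ$.

Under the further hypotheses, Lemma 4.2 gives (6). For matched pairs it reads $2\gamma z_{ij}=|a_j|\lambda_is_{ij}$, with $s_{ij}\ge1/2$. Every example activates some neuron, so every $\lambda_i$ is positive. It follows that $z_{ij}>0$ and $s_{ij}=1$ for all matched pairs with $a_j\ne0$.

All margins are equal, since $\lambda$ has full support. Hence $\lambda$ is constant on each class. The relation $\|w_j\|=|a_j|$ gives $\lambda_i=2\gamma/\sqrt{n_{y_i}}$, and $\sum_i\lambda_i=1$ gives $\gamma=\gamma^\circ$. ∎

The next lemma follows one reference trajectory from the start of training. As in Rawal and DeWeese (2026), it relies on the accumulated defect being small compared with the growing weights.

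**Lemma 5.4.** Let $K=I$, $a(0)=a^0$ and $w_j(0)=0$. The trajectory is separating and has $\gamma_\infty=\gamma^\circ$. The signs of the $a_j$ are preserved. Matched pre-activations tend to $+\infty$, and unmatched ones tend to $z^\circ$.

*Proof.* Here $W'=\nabla\alpha$ has at most linear growth, so $\tau$ ranges over $[0,\infty)$. The equations are
$$z_{ij}'=\lambda_iy_ia_j\sigma'(z_{ij}),\qquad a_j'=\sum_i\lambda_iy_i\sigma(z_{ij}).$$
While $\chi_ja_j>0$, matched pre-activations increase from $0$ and unmatched ones decrease within $(z^\circ,0]$. Thus $\chi_ja_j$ is nondecreasing, and these properties hold for all time. In particular, $m_i\ge0$.

By symmetry, $\lambda_i$, $m_i$ and $z_{ij}$ depend on $i$ only through $y_i$. Write $\lambda_\pm$ and $m_\pm$ for the first two, and $p_j$ for the matched pre-activation of neuron $j$. Then
$$(|a_j|+p_j)'\ge\tfrac12\lambda_{\chi_j}(|a_j|+p_j).$$
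Since $\lambda_++\lambda_-\ge1/n$, we obtain $\rho\ge ce^{\tau/(4n)}$.

The imbalance identity for a single neuron is
$$(a_j^2-\|w_j\|^2)'=-2a_j\sum_i\lambda_iy_i\varphi_\sigma(z_{ij}).$$
The defect is bounded and $|a_j|$ is nondecreasing. Integrating and dividing by $|a_j|+\|w_j\|$ gives $\big||a_j|-\|w_j\|\big|\le C(1+\tau)=o(\rho)$. With $A_\pm=\sum_{j:\chi_j=\pm1}a_j^2$, it follows that
$$m_\pm=A_\pm/\sqrt{n_\pm}+o(\rho^2),\qquad\rho^2=2(A_++A_-)+o(\rho^2).$$
Hence $\max(m_+,m_-)\ge c\rho^2$ for large $\tau$.

Suppose that the trajectory is not separating, so that $\min(m_+,m_-)=o(\rho^2)$. By continuity, the same class attains the maximum for all large $\tau$; say it is the positive class. Then $\lambda_+\le Ce^{-c\rho^2}$ by (3), so $a_j'\le C$ whenever $\chi_j=1$. This gives $A_+=o(\rho^2)$ and $m_+=o(\rho^2)$, a contradiction.

Thus the trajectory is separating and $\int^\infty T\,d\tau<\infty$. By Lemma 5.3, $\gamma_\infty=\gamma^\circ$, and $\lambda_i\ge\lambda_i^\circ/2$ outside a set of times of finite measure. In particular, $\int^\infty\lambda_i\,d\tau=\infty$. Each $z_{ij}$ is monotone, and its equation shows that a finite limit must be a zero of $\sigma'$. This proves the last claims. ∎

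### 5.2 Proof of Theorem 5.1

Choose $\omega>0$ with $[z^\circ-\omega,z^\circ+\omega]\subset(-\zeta,0)$. Let $\mathcal R$ be the open region in which
$$\chi_ja_j>0,\qquad z_{ij}>\zeta\ \text{ for matched pairs},\qquad|z_{ij}-z^\circ|<\omega\ \text{ for unmatched pairs}.$$
In this region $y_ia_j\sigma''(z_{ij})\le0$, so (8) holds with $B=0$.

*Invariance.* In $\mathcal R$, each $|a_j|$ increases and
$$z_{ij}'=a_j\big(\lambda_iy_i\sigma'(z_{ij})+O(\|K-I\|)\big).$$
We have $\sigma'(\zeta)>0$ and $\sigma'(z^\circ-\omega)<0<\sigma'(z^\circ+\omega)$. So, if $\|K-I\|$ is small, the flow cannot leave $\mathcal R$ while $\lambda_i\ge\lambda_i^\circ/2$ for all $i$.

We claim that there is $\delta_1>0$ such that this lower bound on $\lambda$ holds forever, provided the flow starts in $\mathcal R$ with
$$\|K-I\|,\quad1/\rho,\quad T,\quad|\gamma-\gamma^\circ|\quad\text{all less than }\delta_1.\tag{12}$$
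Otherwise, take counterexamples with $\delta_1\to0$. By Lemma 5.3, their initial values of $\lambda$ tend to $\lambda^\circ$. Let $\tau_k$ be the first time at which some $\lambda_i$ equals $\lambda_i^\circ/2$.

The flow remains in $\mathcal R$ on $[0,\tau_k]$. Proposition 3.3 and (4) give $\gamma\ge\gamma^\circ-o(1)$ there, and Lemma 5.3 gives $\gamma\le\gamma^\circ+o(1)$, both uniformly. Lemma 4.7 yields $T(\tau_k)\to0$. Lemma 5.3 then gives $\lambda(\tau_k)\to\lambda^\circ$, a contradiction.

*Entry.* By Lemma 5.4 and Proposition 3.3, the reference trajectory lies in $\mathcal R$ and satisfies (12) and $G>0$ at some finite time. These conditions are open. By continuous dependence on the data and the initial point, they also hold at that time for every trajectory in the theorem, provided $\delta$ is small. Each such trajectory is separating. From that time on it remains in $\mathcal R$, with $\lambda_i\ge\lambda_i^\circ/2$.

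*The limit.* Take any limit direction. The proof of Theorem 4.3 supplies multipliers in (6) that are limits along the trajectory. Thus $\lambda_i\ge\lambda_i^\circ/2$, the matched slopes are at least $1/2$, and the unmatched pre-activations are zero. For a matched pair with $a_j\ne0$ and small $\delta$,
$$2\gamma z_{ij}=|a_j|\big(\lambda_is_{ij}+O(\|K-I\|)\big)>0,$$
so $s_{ij}=1$.

Let $\Pi_\pm$ be the projection onto the orthogonal complement of the inputs with label $\mp1$. Applying it to (6) gives
$$2\gamma w_j=|a_j|\ \Pi_{\chi_j}\sum_{i:\,y_i=\chi_j}\lambda_ix_i.$$
All nonzero neurons of one sign therefore point in the same direction. The vectors $v_\pm=\sum_{j:\chi_j=\pm1}|a_j|w_j$ consequently satisfy $\|v_+\|+\|v_-\|=\sum_ja_j^2=1/2$.

Every $\lambda_i$ is positive, so every margin equals $\gamma$. This means $\langle v_\pm,x_i\rangle=\gamma\,\mathbf 1_{y_i=\pm1}$, and hence $v_\pm=\gamma u_\pm$. Every limit direction thus computes the right side of (10), and Lemma 3.2 gives the convergence.

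Finally, each nonzero $w_j$ is a positive multiple of $u_{\chi_j}$. At a KKT direction, Lemma 4.1 and (6) require its coefficients on the inputs of the opposite class to be nonpositive. This is (11). ∎

## 6 Discussion and Conclusion

### 6.1 Summary of Contributions

A smooth rectifier network converges as a function to a ReLU network, but its limiting gradient retains the full range of $\sigma'$. The KKT theorem for ReLU networks carries over exactly when that range lies in $[0,1]$. For GELU and SiLU it does not, and slopes outside $[0,1]$ hold pre-activations in place for all time. On linearly separable data, the resulting loss of margin relative to a linear classifier is bounded below the critical width and unbounded from that width on.

### 6.2 Scope and Limitations

The results concern gradient flow on bias-free fully connected networks, and the general statements are conditional on the trajectory being separating. We report no experiments. The counterexamples for $L>2$ use a single label and upper layers of width one.

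The arbitrarily small margins of Theorem 4.4 occur on an open set of initializations, but we give no lower bound on its probability. Corollary 5.2 does concern typical initializations. It fixes $n$ and $N$ as $d$ grows, and it uses inputs of norm about one, so the initial pre-activations are small. Its violation of (11) is of order $d^{-1/2}$. We have not shown that a large loss of margin is typical.

### 6.3 Open Questions

The main remaining question is how much margin pinning costs from standard initialization on correlated data. A second is whether the critical width changes with depth, since upper layers can also be pinned. A third is whether minibatch noise releases pinned pre-activations. Finally, gated units such as SwiGLU contain the same non-monotone factor, and it would be useful to know whether they have a critical width.
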